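# Causal Inference with Model-Based Outcomes in Groups of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group-level policy that changes a regression or IV coefficient usually also changes how precisely each group reveals that coefficient. Arkhangelsky, Yanagimoto and Zohar show that in small groups this makes one-step and two-step estimators inconsistent, and they restore consistency with outside information on every group's design. We show that a continuous randomized policy can replace this information. Under a logit-type response of the design with unrestricted group effects, $2k+1$ observations per group identify a positively weighted average causal effect on any $k$-dimensional linear moment parameter. For child penalties, three observations are necessary and sufficient. Under overlap, some finite group size suffices for every polynomial response, even one that depends on the outcome. We construct asymptotically normal estimators with the oracle's rate and characterize the effects identified at each group size. The logit result fails at every group size if the policy is discrete or if the logit is replaced by a probit.

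## 1 Introduction

Many policy evaluations have an outcome that must itself be estimated from microdata, such as a municipality's child penalty or a local return to schooling. Arkhangelsky, Yanagimoto and Zohar (2024), henceforth AYZ, call these outcomes model-based and show why they are hard to study. The policy moves the within-group design, for example the fertility rate or the compliance rate. Pooled regressions weight groups by this design and are inconsistent even under random assignment. Two-step estimators drop groups whose sample design is singular, which creates the same bias when groups are small.

AYZ offer two remedies. Either groups grow until the discarded share is negligible, or the population design of each group is known from another source. They leave small groups without such information to future work. The obstacle is basic. A sample of $n$ units reveals only polynomials of degree $n$ in the group's moments, while the outcome is a ratio. Clearing the denominator introduces a weight, and the policy moves that weight.

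We show that the resulting bias can be removed exactly, with $n$ fixed. When the policy is continuous, the bias depends on the derivative of the weight. For a large class of design responses, this derivative is again a polynomial, which a few more observations reveal. The paper makes three contributions.

First, we establish point identification for linear moment models, including IV, with arbitrary heterogeneity in effects. If the mean response of the design has degree $r$ and satisfies a rank condition, $2k+r-1$ observations per group suffice (Proposition 1). No exclusion restriction, distributional assumption on the group effects, or lower bound on first-stage strength is needed. Under overlap, a finite group size suffices for every polynomial response, including responses that depend on the outcome (Proposition 2). With the common slope that AYZ assume, the identified effect is the limit of their oracle regression.

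Second, we construct estimators that converge at the oracle's rate $G^{-1/2}$, where $G$ is the number of groups, and we provide standard errors (Proposition 4). The share of groups with singular sample designs can be arbitrarily close to one.

Third, we determine the limits of such results. Proposition 3 gives a necessary and sufficient condition for a weighted effect to be identified at a given $n$. It shows that $2k+r-1$ cannot be lowered. For child penalties with a response that depends only on the fertility rate, some fixed group size works exactly when that response is a rational function. Proposition 5 characterizes when root-$G$ estimation of a constant effect is possible. One consequence is that assigning a policy at finitely many levels can destroy identification.

Our setting is related to correlated random coefficient models. That literature conditions on nonsingular sample designs, assumes them, or trims nearly singular ones when regressors are continuous (Arellano and Bonhomme, 2012; Muris and Wacker, 2022; Graham and Powell, 2012). Lee and Weidner (2021) use polynomial weights in small cells to obtain bounds. Recent higher-order corrections leave a bias that vanishes as groups grow (Bonhomme et al., 2026; Beyhum et al., 2026). Here the bias is zero at a fixed group size. Discarding groups is also a form of sample selection, where classical semiparametric methods use an excluded variable (Ahn and Powell, 1993; Kyriazidou, 1997) and Honoré and Hu (2020) obtain bounds without one.

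Several of our tools come from elsewhere. Unbiased estimation of polynomials goes back to Halmos (1946). Davezies et al. (2021) and Dobronyi et al. (2021) exploit the polynomial structure of the logit. The identity we use to recover the logit coefficient underlies the attenuation formula of Neuhaus et al. (1991). Proposition 5 applies the reasoning of van der Vaart (1991) and of functional differencing (Bonhomme, 2012), and its contrast between logit and probit parallels Chamberlain (2010). Conditional logit arguments do not apply here, because the policy is constant within groups.

Section 2 presents an example and the framework. Section 3 studies identification, Section 4 studies estimation, and Section 5 concludes. Proofs are in Appendix A.

## 2 Framework

### 2.1 Motivating Example: Child Penalties

We observe three women in each municipality $g$. Let $E_{g,i}$ indicate a first birth, and let $Y_{g,i}$ be the change in earnings. At childcare level $w$, the fertility rate is $\pi_g(w)$. The child penalty $\tau_g(w)$ is the difference in the mean of $Y$ between mothers and other women. Childcare $W_g$ is continuous and randomly assigned, and

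$$\operatorname{logit}\pi_g(w)=U_g+\xi(w).$$

The smooth function $\xi$ is unknown, and the joint law of $U_g$ and $\tau_g(\cdot)$ is unrestricted. A dot denotes a derivative in $w$. Write $\gamma=\dot\xi$ and $\sigma=\pi(1-\pi)$, so that $\dot\pi=\gamma\sigma$.

Let $K_g$ be the number of mothers in the sample. The difference in means $\hat\tau_g$ exists when $K_g\in\{1,2\}$, in which case we call the group *kept*. This has probability $3\sigma_g$. Hence

$$\bar\tau(w):=\mathbb E[\hat\tau_g\mid\text{kept},W_g=w]=\mathbb E^\sigma[\tau_g(w)],$$

where $\mathbb E^\sigma$ weights groups by $\sigma_g(w)$. Since $\dot\sigma=\gamma\sigma(1-2\pi)$,

$$\partial_w\bar\tau=\mathbb E^\sigma[\dot\tau_g]-2\gamma\operatorname{Cov}^\sigma[\tau_g,\pi_g].$$

The last term is the endogenous weighting bias. With three observations, pooled OLS and the two-step estimator both regress $\hat\tau_g$ on $W_g$ among kept groups. Their common limit is a weighted average of $\partial_w\bar\tau$. If $\gamma>0$ and $\tau_g$ increases strictly with a nondegenerate $U_g$, both report a negative effect even when no penalty responds to childcare.

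The bias, however, is observable. A kept group has two mothers with probability $\pi_g$, so the covariance above equals $\operatorname{Cov}[\hat\tau_g,K_g\mid\text{kept},w]$. Moreover, $\partial_w\mathbb E[K_g\mid w]=3\gamma\mathbb E[\sigma_g]$. Therefore

$$\mathbb E^\sigma[\dot\tau_g(w)]=\partial_w\bar\tau(w)+2\,\frac{\partial_w\mathbb E[K_g\mid w]}{\mathbb P[\text{kept}\mid w]}\,\operatorname{Cov}[\hat\tau_g,K_g\mid\text{kept},w].\tag{1}$$

The left side is a convex average of causal effects. The right side depends only on the distribution of the data.

### 2.2 Formal Setup

Following AYZ, group $g$ has potential distributions $F_g(w)$ for the microdata $D$. The outcome $\theta_g(w)\in\mathbb R^k$ solves

$$\mathbb E_{F_g(w)}[h_1(D)-h_2(D)\theta]=0.$$

Write $h_2(D)=A(m(D))$, where $A$ is a known affine map and $m(D)\in\mathbb R^d$. Let $z(D)$ be a vector containing $h_1$, $m$ and possibly other functions. Denote the means of $z$, $h_1$ and $m$ under $F_g(w)$ by $\mu_g(w)$, $H_{1,g}(w)$ and $M_g(w)$. We call $M_g(w)$ the *design*. With $\Delta(M):=\det A(M)$,

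$$\theta=A(M)^{-1}H_1,\qquad \Delta\theta=\operatorname{adj}(A(M))H_1.$$

Both $\Delta$ and the product $\Delta\theta$ are polynomials in $\mu$ of degree at most $k$. We omit $g$ and $w$ inside expectations when no confusion arises.

**Assumption 2.1.** (a) The pairs $(W_g,F_g(\cdot))$ are i.i.d. The policy $W_g$ is independent of $F_g(\cdot)$ and has a density $f$ on $[0,1]$ that is bounded away from zero. Given these pairs, the observations $D_{g,1},\dots,D_{g,n}$ are independent draws from $F_g(W_g)$, independently across groups.

(b) The function $z$ is bounded. Each path $\mu_g(\cdot)$ is continuously differentiable, with $\Delta(M_g(w))\neq0$. The quantities $\dot\mu_g$, $\theta_g$ and $\dot\theta_g$ are bounded by a constant.

A *structure* is a law for $F_g(\cdot)$. For a weight $q(M)\geq0$ with positive mean, our target is

$$B_q(w):=\frac{\mathbb E[q(M_g(w))\,\dot\theta_g(w)]}{\mathbb E[q(M_g(w))]}.$$

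Only the outcome is differentiated, so $B_q$ is a convex average of marginal causal effects. AYZ assume a *common slope*, $\theta_g(w)=\alpha_g+B_0w$. In that case every $B_q(w)$ equals $B_0$, the limit of the oracle regression of $\theta_g$ on $W_g$.

**Assumption 2.2 (Polynomial response).** For a known $d\times J$ matrix of polynomials $V$ and an unknown function $\gamma$,

$$\mathbb E[\dot M_g(w)\mid\mu_g(w)]=V(\theta_g(w),\mu_g(w))\,\gamma(w).$$

The entries of $V$ have degree at most $\ell\geq0$ in $\theta$ and at most $r\geq1$ in $\mu$.

The assumption restricts only a conditional mean, so groups may respond idiosyncratically. It places no restriction on the dependence between the levels of the design and the outcome. Any response can be approximated in mean square by polynomial ones. Three exact examples follow.

*Exponential tilting.* Let $X$ collect the regressors and instruments, and let $m$ depend only on $X$. Suppose the law of $X$ at policy $w$ is proportional to $\exp(\xi(w)^\top m(x))$ times an arbitrary group-specific law. Then $\dot M_g=\operatorname{Var}_{F_g(w)}[m]\,\dot\xi(w)$. Including $mm^\top$ in $z$ gives $\ell=0$ and $r=2$. This covers binary and multinomial logit responses, as well as continuous regressors.

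*Compliance.* Let a binary instrument $Z$ be assigned with known probability $\bar z$, and take $h_1=(Z-\bar z)Y$ and $h_2=(Z-\bar z)E$. Then $k=1$ and $\theta_g$ is the Wald ratio. Let $M$ contain the take-up rates at $Z=1$ and $Z=0$. If each follows a logit with its own group effect, then $V=\operatorname{diag}(M_j(1-M_j))$.

*Selection on the outcome.* In Section 2.1, let $\tau_g(w)=\alpha_g+\beta w$ and $\operatorname{logit}\pi_g(w)=U_g+\lambda(\alpha_g)w$, where $\lambda$ is an unknown polynomial of degree $\ell$. The fertility response now depends on the penalty, and $V=\sigma\cdot(1,\tau,\dots,\tau^\ell)$.

## 3 Identification

### 3.1 Correcting the Endogenous Weights

Let $P(\mu)$ be a polynomial of degree at most $n$. Replace each monomial $\mu_{j_1}\cdots\mu_{j_t}$ by the average of $z_{j_1}(D_{g,i_1})\cdots z_{j_t}(D_{g,i_t})$ over distinct units $i_1,\dots,i_t$. The resulting statistic $\hat P_g$ is bounded, exists in every group, and satisfies

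$$\mathbb E[\hat P_g\mid W_g=w]=\mathbb E[P(\mu_g(w))].\tag{2}$$

The right side is continuously differentiable in $w$. Both it and its derivative are therefore identified at every $w$.

**Lemma 1.** *Under Assumptions 2.1 and 2.2, for every polynomial $q(M)$,*

$$\mathbb E[q\dot\theta]=\partial_w\mathbb E[q\theta]-\mathbb E[\theta\,\nabla q^\top V]\,\gamma(w),\qquad \partial_w\mathbb E[M]=\mathbb E[V]\,\gamma(w).\tag{3}$$

To use (3), both $q$ and its gradient must clear the denominator of $\theta$. The squared determinant does so, and it is positive whatever the sign of the first stage.

**Proposition 1.** *Suppose Assumptions 2.1 and 2.2 hold with $\ell=0$, and $\mathbb E[V]$ has full column rank at $w$. If $n\geq2k+r-1$, then $B_{\Delta^2}(w)$ is point identified:*

$$B_{\Delta^2}(w)=\frac{\partial_w\mathbb E[\Delta^2\theta]-2\,\mathbb E[\Delta\theta\,\nabla\Delta^\top V]\;\mathbb E[V]^{+}\,\partial_w\mathbb E[M]}{\mathbb E[\Delta^2]},\tag{4}$$

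*where $+$ denotes the Moore–Penrose inverse.*

Under exponential tilting, the rank condition says only that no nonzero linear combination of $m$ is constant within almost every group. Then $2k+1$ observations suffice for any OLS or just-identified IV specification. In the compliance example, three suffice.

**Remark 3.1 (Smaller weights).** Special structure can lower the required size. For child penalties, $V=\sigma$ already clears the denominator, so $q=\sigma$ works and gives (1). Under a common slope for both the intercept and the penalty, even $n=2$ suffices. One applies (3) with $q=\pi$ to the mean outcome of mothers and with $q=1-\pi$ to that of other women, and subtracts the two slopes.

### 3.2 Responses That Depend on the Outcome

With selection on the outcome, $J$ can exceed $d$, and the rank condition then fails. We can proceed without learning $\gamma$. The matrix multiplying $\gamma$ in the first equation of (3) is observable for suitable weights, so we choose a weight that sets it to zero.

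This requires overlap. Let $0<\kappa<C$ be such that $\Delta(M_g(w))$ lies almost surely in $\mathcal K:=\{x:\kappa\leq|x|\leq C\}$.

**Proposition 2.** *Suppose Assumptions 2.1 and 2.2 hold, with overlap at $w$. For every $\varepsilon\in(0,1)$ there are a univariate polynomial $p$ and an integer $n_0\leq C_0(1+\log(1/\varepsilon))$ with the following properties. The constant $C_0$ depends on the structure and on $w$, but not on $\varepsilon$.*

*(a) On $\mathcal K$, $|p-1|\leq\varepsilon$ and $|p'|\leq\varepsilon$.*

*(b) Let $q=p\circ\Delta$ and $n\geq n_0$. Every structure that satisfies the assumptions and generates the same distribution of the data has the same value of $B_q(w)$, namely*

$$B_q(w)=\frac{\partial_w\mathbb E[q\theta]}{\mathbb E[q]},$$

*where $q$ is held fixed in the derivative. In particular, a common slope $B_0$ is point identified at a finite group size.*

Identification is exact for each $\varepsilon$, and $n_0$ does not depend on $G$. The role of $\varepsilon$ is to bring the weights close to the equal weights of the oracle. It also limits the effect of misspecification. If the mean response is $V\gamma+e$, the formula is off by at most a constant times $\varepsilon\,\mathbb E\|e\|/(1-\varepsilon)$.

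The idea resembles covariate balancing (Imai and Ratkovic, 2014), although the quantities balanced here are not observed for any individual group. The existence argument is that of Yamabe (1950) for approximation under finitely many linear constraints.

### 3.3 Which Effects Are Identified?

We now drop Assumption 2.2 and ask what any method could identify. We give the researcher the entire law of the design paths $M_g(\cdot)$.

**Assumption 3.1.** (a) The design paths are continuously differentiable with uniformly bounded derivatives. They stay in a compact set $\mathcal M$ on which $\Delta\neq0$, and each $M_g(w)$ has a Lebesgue density.

(b) There are distributions $F^{M,t}$ for $D$, affine in $(M,t)\in\mathcal M\times[-1,1]^k$, with design $M$ and with $\partial H_1/\partial t=\eta I_k$ for some $\eta>0$.

Part (b) says that the outcome can vary freely given the design. It holds near any interior point of the set of feasible $(H_1,M)$, by mixing distributions whose moments are the vertices of a small simplex. For child penalties it holds for every compact $\mathcal M\subset(0,1)$. Take $Y$ binary, with

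$$\mathbb P[E=1,Y=1]=\pi/2+\eta t_2,\qquad \mathbb P[E=0,Y=1]=(1-\pi)/2+\eta(t_1-t_2).$$

Fix $w_0$ and a contrast $c\neq0$, and let $v(M):=\mathbb E[\dot M_g(w_0)\mid M_g(w_0)=M]$. Consider all structures that satisfy Assumption 2.1, have the given law of design paths, and satisfy $\mathbb E[\dot M_g(w_0)\mid\mu_g(w_0)]=v(M_g(w_0))$. A parameter is *identified* if any two such structures with the same distribution of the data give it the same value.

Let $\mathcal Q_n$ be the set of polynomials $q(M)$ for which $q(M)\,c^\top A(M)^{-1}$ is a vector of polynomials of degree at most $n-1$.

**Proposition 3.** *Under Assumption 3.1, let $\omega$ be bounded and measurable. The parameter $\mathbb E[\omega(M_g(w_0))\,c^\top\dot\theta_g(w_0)]$ is identified from groups of size $n$ if and only if there are $q,\tilde q\in\mathcal Q_n$ such that, almost surely at $M_g(w_0)$,*

$$\omega=q\qquad\text{and}\qquad\nabla q^\top v=\tilde q.$$

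Thus the differentiation argument behind Lemma 1 finds every identified effect of this form.

**Corollary 1.** *In the setting of Proposition 3:*

*(a) For the child penalty, an effect with a nonzero weight is identified at some finite $n$ if and only if $v$ agrees almost surely with a rational function of $\pi$. This fails for a probit response with a nonzero coefficient.*

*(b) For the child penalty under a logit response with $\gamma(w_0)\neq0$, no such effect is identified when $n\leq2$. When $n=3$, the effect in (1) is the only one, up to scale.*

*(c) For every $k,r\geq1$, there is an IV model satisfying the response and rank conditions of Proposition 1 in which no such effect is identified when $n<2k+r-1$.*

Part (a) also shows that some restriction on the response is unavoidable.

## 4 Estimation

### 4.1 Inference with Fixed Group Size

Derivatives at a point cannot be estimated at the parametric rate, so we average over $w$ and integrate by parts, as in Stoker (1986). In this subsection $\gamma(w)$ is an unknown constant vector.

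Let $a(w)=w(1-w)$, and define

$$\mathcal I_0[P]:=\int_0^1a\,\mathbb E[P]\,dw,\qquad \mathcal I_1[P]:=-\int_0^1\dot a\,\mathbb E[P]\,dw,\qquad \bar B_q:=\frac{\int_0^1a\,\mathbb E[q\dot\theta]\,dw}{\mathcal I_0[q]}.$$

For a positive weight, $\bar B_q$ is a convex average of causal effects. It equals $B_0$ under a common slope.

Order the groups by $W_g$, and let $s_g=W_g-W_{g-1}$ with $W_0=0$. Following Priestley and Chao (1972) and Lewbel and Schennach (2007), we use these spacings to avoid estimating $f$:

$$\hat{\mathcal I}_0[P]:=\sum_gs_g\,a(W_g)\hat P_g,\qquad \hat{\mathcal I}_1[P]:=-\sum_gs_g\,\dot a(W_g)\hat P_g.$$

The *corrected estimator* is the analogue of (4). It has no tuning parameter:

$$\hat B^{C}:=\frac{\hat{\mathcal I}_1[\Delta^2\theta]-2\,\hat{\mathcal I}_0[\Delta\theta\,\nabla\Delta^\top V]\;\hat{\mathcal I}_0[V]^{+}\,\hat{\mathcal I}_1[M]}{\hat{\mathcal I}_0[\Delta^2]}.$$

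The *balanced estimator* implements Proposition 2. Let $\mathcal P_N$ be the polynomials of degree at most $N$ that are divisible by $x^{\ell+2}$, with squared norm $\int_{\mathcal K}(p^2+p'^2)$. On this space define the linear map

$$\bar L(p):=\mathcal I_0[p'(\Delta)\,\theta\,\nabla\Delta^\top V],$$

and let $p_N$ be the orthogonal projection of the constant $1$ onto its kernel. Let $\hat L$ be the sample analogue of $\bar L$. Let $\hat p$ be the projection of $1$ onto the span of the eigenvectors of $\hat L^\top\hat L$ with eigenvalues below $G^{-1/2}$. Set

$$\hat B^{B}:=\hat{\mathcal I}_1[\hat p(\Delta)\theta]\,\big/\,\hat{\mathcal I}_0[\hat p(\Delta)].$$

A component of either estimator has the form $\phi(\sum_gs_gS_g)$, where $S_g$ stacks the terms $a(W_g)\hat P_g$ and $-\dot a(W_g)\hat P_g$ that it uses. For $\hat B^B$, we define $\phi$ holding the number of selected eigenvectors fixed. With $\nabla\hat\phi$ the gradient at the sample value, define

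$$\widehat{se}^{\,2}:=\frac12\sum_{g\geq2}s_g^2\,\big[\nabla\hat\phi^\top(S_g-S_{g-1})\big]^2.$$

**Proposition 4.** *Suppose Assumptions 2.1 and 2.2 hold with constant $\gamma$, and the law of $z(D)$ under $F_g(w)$ is weakly continuous in $w$. Let $G\to\infty$ with $n$ fixed.*

*(a) If $\ell=0$, $\mathcal I_0[V]$ has full column rank, and $n\geq2k+r-1$, then $\hat B^C-\bar B_{\Delta^2}=O_p(G^{-1/2})$.*

*(b) If overlap holds with the same $\mathcal K$ at all $w$, there is a finite $N_0$ such that $p_N>0$ on $\mathcal K$ for all $N\geq N_0$. For such $N$ and $n\geq kN+r-1$, we have $\hat B^B-\bar B_{p_N\circ\Delta}=O_p(G^{-1/2})$.*

*(c) In either case, suppose $\nabla\phi^\top S_g$, with the gradient at the population value, has positive conditional variance at some $w$. Then that component's estimation error divided by $\widehat{se}$ converges in distribution to $N(0,1)$.*

### 4.2 When Root-$G$ Estimation Is Impossible

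Proposition 3 allows heterogeneous effects. One might hope that a common slope would rescue the probit, or make a continuous policy unnecessary for the logit. We examine this in a child penalty model that favors the researcher.

Let $\pi_g(w)=\pi(w,U_g)$ for a known function $\pi$ bounded away from $0$ and $1$. The law of $U_g$ is known, and $U_g$ may have any dimension. The policy has any known distribution on $[0,1]$ and is independent of $(U_g,\alpha_g)$. The outcome is zero when $E=0$, and Bernoulli with mean $\tau_g(w)=\alpha_g+\beta w$ when $E=1$. The unknowns are $\beta\in[-\frac18,\frac18]$ and the conditional law of $\alpha_g\in[\frac14,\frac34]$ given $U_g$.

**Proposition 5.** *In this model, exactly one of the following holds.*

*(i) There are square-integrable $c_1(W_g),\dots,c_n(W_g)$ such that $R_g:=\sum_{j=1}^nc_j(W_g)\,\pi(W_g,U_g)^j$ satisfies*

$$\mathbb E[R_g\mid U_g]=0,\qquad\mathbb E[R_gW_g]\neq0.\tag{5}$$

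*In this case, with $Z_g:=\sum_jc_j(W_g)E_{g,1}\cdots E_{g,j}$, the estimator $\sum_gZ_gY_{g,1}/\sum_gZ_gW_g$ is root-$G$ consistent, uniformly over the model.*

*(ii) For every sequence of estimators $\hat\beta$ and every $x>0$,*

$$\liminf_{G\to\infty}\ \sup\ \mathbb P\big[\sqrt G\,|\hat\beta-\beta|>x\big]\geq\tfrac12,$$

*where the supremum is over the model.*

So if any estimator attains the oracle's rate uniformly, a one-step IV estimator does.

**Corollary 2.** *Let $\pi(w,u)=\Lambda(u+\gamma w)$ with $\gamma>0$, and let $U_g$ be scalar with a compactly supported density.*

*(a) If $\Lambda$ is logistic and $W_g$ has a density bounded away from zero on $[0,1]$, case (i) holds if and only if $n\geq2$.*

*(b) If $\Lambda$ is the standard normal distribution function, case (ii) holds for every $n$ and every policy distribution.*

*(c) If $\Lambda$ is logistic and $W_g$ has finite support, then for every $n$ there are structures with different $\beta$ and the same distribution of the data.*

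Parts (a) and (c) matter for experimental design. In the same population, a continuous dose allows root-$G$ estimation with two observations per group. An experiment with finitely many arms cannot guarantee consistency at any fixed group size.

## 5 Conclusion

Small groups need not prevent causal analysis of model-based outcomes. With a continuous randomized policy and a polynomial response of the design, the endogenous weighting bias can be subtracted or balanced to zero. The resulting estimators attain the oracle's rate without auxiliary information.

Some questions remain. The group size in Proposition 2 depends on the structure, and we have no distribution-free bound for it. Our inference results take $\gamma$ to be constant, although identification does not. We have not treated parallel-trends designs, nonlinear moment conditions, or efficiency.

## Appendix A: Proofs

### A.1 Proof of Lemma 1 and Proposition 1

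The bounds in Assumption 2.1(b) allow differentiation under the expectation:

$$\partial_w\mathbb E[q\theta]=\mathbb E[q\dot\theta]+\mathbb E[\theta\,\nabla q^\top\dot M].\tag{A.1}$$

The matrix $\theta\nabla q^\top$ is a function of $\mu$. Conditioning on $\mu$ therefore replaces $\dot M$ by $V\gamma(w)$. The same step applied to $\partial_w\mathbb E[M]=\mathbb E[\dot M]$ completes the proof of (3).

Under the rank condition, $\gamma(w)=\mathbb E[V]^+\partial_w\mathbb E[M]$. Substitute this into (3) with $q=\Delta^2$, and divide by $\mathbb E[\Delta^2]>0$. This gives (4).

The polynomials $\Delta^2$ and $\Delta\cdot\Delta\theta$ have degree at most $2k$. The polynomial $\Delta\theta\,\nabla\Delta^\top V$ has degree at most $k+(k-1)+r$. Those in $V$ and $M$ have degree at most $r$. All these degrees are at most $n$, so (2) identifies every term. ∎

### A.2 Proof of Proposition 2

Let $\mathcal P$ be the space of polynomials divisible by $x^{\ell+2}$. For $p\in\mathcal P$, define at the given $w$

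$$L(p):=\mathbb E[p'(\Delta)\,\theta\,\nabla\Delta^\top V]\in\mathbb R^{k\times J}.$$

By boundedness and overlap, $\|L(p)\|\leq C_1\sup_{\mathcal K}|p'|$ for a constant $C_1$.

**Observability.** Let $p\in\mathcal P$ have degree $N$. Its derivative is divisible by $x^{\ell+1}$, and each term of $\theta\nabla\Delta^\top V$ contains at most $\ell+1$ factors of $\theta$. Pair each such factor with one factor of $\Delta$. This shows that the integrand of $L(p)$ is a polynomial in $\mu$ of degree at most $k(N-1)+(k-1)+r$. Likewise, $p(\Delta)$ and $p(\Delta)\theta$ have degree at most $kN$. By (2), the means of all three are identified when $n\geq kN+r-1$.

**Construction.** Let $\varrho=1-\kappa^2/C^2\in(0,1)$, and define

$$u_s(x):=\big[1-(1-x^2/C^2)^s\big]^{\ell+2}\in\mathcal P.$$

Its degree is $2s(\ell+2)$. On $\mathcal K$,

$$|u_s-1|\leq(\ell+2)\varrho^s,\qquad|u_s'|\leq2(\ell+2)s\varrho^{s-1}/C.$$

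The space $L(\mathcal P)$ is finite-dimensional. Choose $e_1,\dots,e_t\in\mathcal P$ whose images form a basis of it, and write $L(u_s)=\sum_i\lambda_{s,i}L(e_i)$. Since $\|L(u_s)\|=O(s\varrho^s)$ and the basis is fixed, $\lambda_{s,i}=O(s\varrho^s)$. Set

$$p:=u_s-\sum_i\lambda_{s,i}e_i.$$

Then $L(p)=0$, and both $p-1$ and $p'$ are $O(s\varrho^s)$ uniformly on $\mathcal K$. Some $s=O(1+\log(1/\varepsilon))$ therefore gives (a). Take $n_0=k\deg p+r-1$.

**Identification.** For $n\geq n_0$, any structure with the same distribution of the data also has $L(p)=0$. Whatever its value of $\gamma(w)$, (3) gives $\mathbb E[q\dot\theta]=\partial_w\mathbb E[q\theta]$. This derivative and $\mathbb E[q]\geq1-\varepsilon$ are determined by the distribution of the data, which proves (b). ∎

### A.3 Proof of Proposition 3 and Corollary 1

Write $\rho(M):=A(M)^{-\top}c$, so that $c^\top\theta=\rho^\top H_1$.

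**Sufficiency.** By (A.1) and conditioning on $\mu$, the parameter equals $\partial_w\mathbb E[q\rho^\top H_1]-\mathbb E[\tilde q\rho^\top H_1]$ at $w_0$. Both integrands are polynomials in $\mu$ of degree at most $n$, so (2) applies.

**Necessity, Step 1: equivalent structures.** Let $\Pi_w$ be the projection onto polynomials of degree at most $n-1$ in the $L^2$ space of $M_g(w)$. The Gram matrix of the monomials is invertible because $M_g(w)$ has a density. It is also continuously differentiable in $w$.

For an arbitrary polynomial $P(M)$, let $b(w,M)$ be either

$$(w-w_0)(P-\Pi_wP)(M)\qquad\text{or}\qquad(P-\Pi_wP)(M).\tag{A.2}$$

In both cases $b$ is continuously differentiable. At every $w$, it is orthogonal to all polynomials in $M_g(w)$ of degree at most $n-1$.

Choose a polynomial $\psi$ with $\frac12\int_{-1}^1t^j\psi(t)\,dt=\mathbf 1\{j=1\}$ for $j=0,\dots,n$. For small $\varepsilon\geq0$, the function

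$$t\mapsto\tfrac12\big[1+\varepsilon\,b(w,M_g(w))\,\psi(t)\big]$$

is a density on $[-1,1]$ bounded below by $1/4$. Let $T_g(w)$ be its quantile at a uniform random level, drawn once per group and independently of the design path. By the implicit function theorem, $T_g(\cdot)$ is continuously differentiable with a uniformly bounded derivative.

Fix a coordinate $j$, with unit vector $\mathbf e_j$, and set

$$F_g(w):=F^{M_g(w),\,T_g(w)\mathbf e_j}.$$

This structure satisfies Assumption 2.1 and has the given design paths. The vector $\mu_g(w_0)$ is a function of $M_g(w_0)$ and the independent uniform level, so the restriction involving $v$ holds as well.

The $n$-fold product of $F^{M,t\mathbf e_j}$ is a polynomial in $(M,t)$ of degree at most $n$, with signed measures as coefficients. Integrating against $\psi/2$ extracts the coefficient of $t$, which has degree at most $n-1$ in $M$. That coefficient is orthogonal to $b$. The distribution of the data therefore does not depend on $\varepsilon$.

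Given the design path, $T_g(w)$ has mean $\varepsilon b(w,M_g(w))$. Moving from $0$ to $\varepsilon$ thus changes the conditional mean of $c^\top\theta_g(w)$ by $\varepsilon\eta\rho_jb$. Identification requires

$$\mathbb E\Big[\omega(M_g(w_0))\,\frac{d}{dw}\big\{\rho_j(M_g(w))\,b(w,M_g(w))\big\}\Big|_{w_0}\Big]=0.\tag{A.3}$$

**Step 2: the weight.** With the first choice in (A.2), equation (A.3) becomes $\mathbb E[\omega\rho_j(P-\Pi_{w_0}P)]=0$. Polynomials are dense in $L^2$ because $\mathcal M$ is compact. Since $P$ and $j$ are arbitrary, $\omega\rho$ agrees almost surely with a vector $P^*$ of polynomials of degree at most $n-1$.

Then $A^\top P^*=\omega c$ almost surely. So $\omega$ agrees almost surely with the polynomial $q:=c^\top A^\top P^*/\|c\|^2$. The polynomial identity $A^\top P^*=qc$ holds on a set of positive Lebesgue measure, hence everywhere. Thus $q\in\mathcal Q_n$.

**Step 3: its derivative.** Now take the second choice in (A.2). Since $q\rho_j$ has degree at most $n-1$, we have $\mathbb E[q\rho_jb]=0$ at every $w$. Differentiate at $w_0$, and use (A.3) and the definition of $v$:

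$$\mathbb E\big[(\nabla q^\top v)\,\rho_j\,(P-\Pi_{w_0}P)\big]=0.$$

The argument of Step 2, applied to the bounded function $\nabla q^\top v$, gives $\tilde q\in\mathcal Q_n$. ∎

**Proof of Corollary 1.** For the child penalty, $h_1=(Y,EY)^\top$ and $\rho=(-\pi,1)^\top/\sigma$. So $\mathcal Q_n$ consists of the multiples of $\sigma$ of degree at most $n$.

(a) A nonzero $q\in\mathcal Q_n$ is nonconstant, so identification implies $v=\tilde q/q'$ almost surely. Conversely, if $v=P_1/P_2$, take $q=(P_2\sigma)^2$. Then $vq'=2P_1\sigma(P_2\sigma)'$, and both polynomials lie in $\mathcal Q_n$ for large $n$.

For the probit, $v(\pi)=\gamma\,\Phi'(\Phi^{-1}(\pi))$ is analytic on $(0,1)$. If it were rational on a set of positive measure, it would be rational on all of $(0,1)$. This is impossible, because $v(\pi)/\pi\sim\gamma\sqrt{2\log(1/\pi)}$ as $\pi\to0$.

(b) A nonzero $q\in\mathcal Q_n$ has degree $j\geq2$, and $vq'=\gamma\sigma q'$ has degree $j+1$. Hence $n\geq3$, and $n=3$ forces $q\propto\sigma$.

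(c) Take $h_1=ZY$ and $h_2=ZX^\top$ with $(Z,X,Y)\in[-1,1]^{2k+1}$, and let $M$ be the whole matrix $\mathbb E_{F_g(w)}[h_2]$. The feasible set of $(H_1,M)$ is convex, symmetric about zero, and spanning. It therefore has an interior point at which $M$ is invertible.

Draw $M_g(0)$ uniformly near this point. Let only the $(1,1)$ entry move, according to $\dot M_{11}=\gamma(1+M_{11}^r)$ with small $\gamma\neq0$. Assumption 3.1 and the rank condition then hold.

The determinant is an irreducible polynomial, and the nonzero entries of $c^\top\operatorname{adj}M$ have degree $k-1$. So $\mathcal Q_n$ consists of the multiples of $\Delta$ of degree at most $n$. If $q=\Delta P\neq0$ gives an identified effect, then

$$\nabla q^\top v=\gamma(1+M_{11}^r)\,(P\,\partial_{11}\Delta+\Delta\,\partial_{11}P)$$

is divisible by $\Delta$. As $\Delta$ divides neither $1+M_{11}^r$ nor $\partial_{11}\Delta$, it divides $P$. Thus $q$ depends on $M_{11}$, and each of its monomials has degree at least $2k$. It follows that $n\geq\deg(\nabla q^\top v)\geq r+2k-1$. ∎

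### A.4 Proof of Proposition 4

Multiply (3) by $a$ and integrate by parts, using $a(0)=a(1)=0$:

$$\bar B_q\,\mathcal I_0[q]=\mathcal I_1[q\theta]-\mathcal I_0[\theta\nabla q^\top V]\gamma,\qquad\mathcal I_1[M]=\mathcal I_0[V]\gamma.\tag{A.4}$$

The vector $S_g$ is bounded. Its conditional mean is Lipschitz in $w$ by (2). Its conditional variance is continuous by weak continuity and dominated convergence. By Lemma 2 below, it remains to show that each estimator is, with probability tending to one, a fixed smooth function of $\sum_gs_gS_g$ whose population value is the target.

For (a), this follows from (A.4), from $\mathcal I_0[\Delta^2]>0$, and from smoothness of the Moore–Penrose inverse at a matrix of full column rank.

For (b), apply the construction in Section A.2 with $\bar L$ in place of $L$. It gives elements of the kernel that converge to $1$ in $C^1(\mathcal K)$. Hence $p_N\to1$ in the norm of Section 4.1. That norm controls the supremum norm on the two intervals forming $\mathcal K$, so $p_N>0$ on $\mathcal K$ for large $N$. By (A.4), the target equals $\mathcal I_1[p_N(\Delta)\theta]/\mathcal I_0[p_N(\Delta)]$.

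The degree count in Section A.2 shows that the required statistics exist, and Lemma 2 gives $\hat L-\bar L=O_p(G^{-1/2})$. Therefore $\dim\ker\bar L$ eigenvalues of $\hat L^\top\hat L$ are $O_p(G^{-1})$, while the others converge to positive limits. The threshold selects exactly the former with probability tending to one.

The spectral projection onto a separated cluster of eigenvalues is a smooth function of the matrix. At $\bar L$, it is the projection onto $\ker\bar L$. So $\hat p$, and hence $\hat B^B$, has the required form.

Part (c) is the last statement of Lemma 2. ∎

### A.5 Proof of Proposition 5 and Corollary 2

Suppose (5) has a solution. Given $(W_g,U_g,\alpha_g)$, the means of $Z_g$ and $Z_gY_{g,1}$ are $R_g$ and $R_g(\alpha_g+\beta W_g)$. Independence of the policy gives $\mathbb E[R_g\mid U_g,\alpha_g]=0$. Hence

$$\mathbb E[Z_gY_{g,1}]=\beta\,\mathbb E[Z_gW_g].$$

The number $\mathbb E[Z_gW_g]=\mathbb E[R_gW_g]$ is nonzero and is the same throughout the model. Also, $|Z_g|\leq\sum_j|c_j(W_g)|$. Chebyshev's inequality gives uniform root-$G$ consistency, which rules out (ii).

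Suppose instead that (5) has no solution. In $L^2(W_g)^n$, define for bounded functions $b$

$$(\mathcal Tb)_j(w):=\mathbb E[\pi(w,U_g)^jb(U_g)],\qquad y_j(w):=w\,\mathbb E[\pi(w,U_g)^j].$$

If $(c_1,\dots,c_n)$ is orthogonal to the range of $\mathcal T$, then $\mathbb E[R_g\mid U_g]=0$. Since (5) has no solution, $\mathbb E[R_gW_g]=0$, which says that $(c_1,\dots,c_n)$ is orthogonal to $y$. So $y$ lies in the closure of the range.

Fix $\varepsilon>0$, and choose a bounded $b$ with $\|y-\mathcal Tb\|\leq\varepsilon$. For small $t$, let $\mathbb P_t$ be the law of one group's data when $\beta=t$ and $\alpha_g=\frac12-tb(U_g)$. Given $W_g=w$, a particular sample with $K$ mothers, of whom $i$ have $Y=1$, has probability

$$\mathbb E\big[\pi^K(1-\pi)^{n-K}\tau^i(1-\tau)^{K-i}\big],\qquad\tau=\tfrac12+t(w-b(U_g)).$$

At $t=0$, this is bounded away from zero. Its derivative in $t$ at zero is

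$$2^{1-K}(2i-K)\,\mathbb E\big[\pi^K(1-\pi)^{n-K}(w-b(U_g))\big].$$

This vanishes for $K=0$. For $K\geq1$, it is a fixed linear combination of the components of $y-\mathcal Tb$. Therefore

$$\chi^2(\mathbb P_t,\mathbb P_0)\leq C_2\varepsilon^2t^2+C_bt^4,$$

where $C_2$ does not depend on $b$.

Take $t=3x/\sqrt G$, and let $\mathrm{TV}$ be the total variation distance between the two $G$-fold products. Then

$$\limsup\mathrm{TV}^2\leq\limsup\big[(1+\chi^2)^G-1\big]\leq\exp(9C_2x^2\varepsilon^2)-1.$$

No estimate lies within $x/\sqrt G$ of both $0$ and $t$. One of the two error probabilities is therefore at least $(1-\mathrm{TV})/2$. Letting $\varepsilon\to0$ proves (ii). ∎

**Proof of Corollary 2.** Suppose $\mathbb E[R_g\mid U_g]=0$, and let $\nu_j$ be the signed measure with density $c_j$ relative to the law of $W_g$. Then

$$\sum_j\int\Lambda(u+\gamma w)^j\,\nu_j(dw)=0$$

on a set of $u$ of positive measure. By analyticity, this holds for all real $u$. Multiply by $e^{-su}$ and integrate:

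$$\sum_j\hat\nu_j(s)\,\mathcal L_j(s)=0,\qquad\hat\nu_j(s):=\int e^{s\gamma w}\nu_j(dw),\quad\mathcal L_j(s):=\int e^{-su}\Lambda(u)^j\,du.\tag{A.5}$$

The integrals converge for $0<s<1$ in the logistic case and for all $s>0$ in the normal case.

(a) If $n=1$, (A.5) makes the entire function $\hat\nu_1$ vanish on an interval. Hence $\nu_1=0$, and (5) has no solution. If $n\geq2$, take

$$R_g=\big[\dot a(W_g)\,\pi+\gamma\,a(W_g)\,\pi(1-\pi)\big]/f(W_g).$$

The numerator is $\partial_w(a\pi)$. So $\mathbb E[R_g\mid U_g]=0$ and $\mathbb E[R_gW_g]=-\int a\,\mathbb E[\pi]\,dw\neq0$.

(b) Since $\log\Phi(u)\sim-u^2/2$ as $u\to-\infty$, we have $\log\mathcal L_j(s)\sim s^2/(2j)$ as $s\to\infty$. Suppose some $\nu_j\neq0$, and take the smallest such $j$. By (A.5),

$$|\hat\nu_j(s)|\leq e^{\gamma s}\sum_{i>j}\|\nu_i\|\,\mathcal L_i(s)/\mathcal L_j(s)\to0\qquad(s\to\infty).$$

The function $\hat\nu_j$ is entire and of exponential type. It is bounded on the closed left half-plane and on the positive real axis. The Phragmén–Lindelöf principle bounds it on the two remaining quadrants. By Liouville's theorem it is constant, and the display shows that the constant is zero. Thus $\nu_j=0$, a contradiction. So $R_g=0$, and (5) has no solution.

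(c) As a function of $x=e^u$, $\Lambda(u+\gamma w)^j$ is rational with a single pole, of order $j$, at $-e^{-\gamma w}$. These functions are therefore linearly independent as $j$ ranges over $1,\dots,n$ and $w$ over the support of $W_g$.

Start from the structure with $\beta=0$ and $\alpha$ uniform on $[\frac14,\frac34]$, independent of $U$. All expectations below refer to it. For $1\leq i\leq j\leq n$ and $w$ in the support, put

$$\zeta^t_{ijw}:=\pi(w,U)^j\big\{(\alpha+tw)^i-\mathbb E[(\alpha+tw)^i]\big\}.$$

At $t=0$, these are distinct products of elements of two linearly independent families. Their Gram matrix is thus invertible for small $t$. So there is a linear combination $\zeta^t$ of them, with coefficients $O(t)$, such that

$$\mathbb E[\zeta^t_{ijw}\,\zeta^t]=\mathbb E[\pi(w,U)^j]\;\mathbb E[\alpha^i-(\alpha+tw)^i]\quad\text{for all }i,j,w.$$

Since $\mathbb E[\zeta^t\mid U]=0$, the function $1+\zeta^t$ is, for small $t$, a positive density that preserves the law of $U$. It satisfies

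$$\mathbb E[\pi^j(\alpha+tw)^i(1+\zeta^t)]=\mathbb E[\pi^j\alpha^i],\qquad0\leq i\leq j\leq n.$$

These moments determine the distribution of the data given $w$. The reweighted structure with $\beta=t$ is therefore observationally equivalent to the original one with $\beta=0$. ∎

### A.6 Technical Lemma

**Lemma 2.** *Under Assumption 2.1(a), let $S_g$ be a bounded function of $W_g$ and the data of group $g$. Suppose its conditional mean $\bar S(w)$ is Lipschitz and its conditional variance $\Omega(w)$ is continuous. Put $\hat I=\sum_gs_gS_g$ and $I=\int_0^1\bar S(w)\,dw$. Then $\hat I-I=O_p(G^{-1/2})$.*

*If $\phi$ is continuously differentiable near $I$ and $\varsigma^2(w):=\nabla\phi(I)^\top\Omega(w)\nabla\phi(I)$ is not identically zero, then $(\phi(\hat I)-\phi(I))/\widehat{se}\to N(0,1)$ in distribution.*

*Proof.* Let $s_{G+1}=1-W_G$. Each $s_g$ is at most $1/\inf f$ times a uniform spacing, whose $j$th moment is at most $j!/G^j$. Hence $\sum_gs_g^j=O_p(G^{1-j})$ for $j=2,3,4$. In particular, $\max_gs_g\to0$ in probability. Also, $s_1$ and $s_{G+1}$ are $O_p(G^{-1})$.

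Condition on the policies, so that the $S_g$ are independent. The conditional bias of $\hat I$ is $O(\sum_gs_g^2+s_{G+1})=O_p(G^{-1})$. Its conditional variance is $\Sigma_G=\sum_gs_g^2\,\Omega(W_g)=O_p(G^{-1})$. This proves the rate.

Let $\varsigma_G^2=\sum_gs_g^2\varsigma^2(W_g)$. By Cauchy–Schwarz,

$$G\varsigma_G^2\geq\Big(\sum_gs_g\,\varsigma(W_g)\Big)^2\to\Big(\int_0^1\varsigma\Big)^2>0$$

in probability. Thus $\sum_gs_g^3/\varsigma_G^3=O_p(G^{-1/2})$. The Berry–Esseen theorem, applied conditionally, and the delta method give $(\phi(\hat I)-\phi(I))/\varsigma_G\to N(0,1)$.

Finally, let $\hat\Sigma=\frac12\sum_{g\geq2}s_g^2(S_g-S_{g-1})(S_g-S_{g-1})^\top$. By uniform continuity of $\bar S$ and $\Omega$, its conditional mean is $\Sigma_G+o_p(G^{-1})$. Its summands are conditionally 1-dependent, so each entry has conditional variance $O(\sum_gs_g^4)=O_p(G^{-3})$. Therefore $\hat\Sigma-\Sigma_G=o_p(G^{-1})$. Since $\nabla\hat\phi\to\nabla\phi(I)$ in probability, $\widehat{se}/\varsigma_G\to1$ in probability. ∎
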